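# The Stake Is Not the Limit: Tight Bribery Bounds for Secret-Ballot Settlement of Prediction Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Stake-backed settlement protects a prediction market only up to the stake of the cheapest quorum of voters. This limit is unavoidable when an attacker can enforce the votes it buys. We determine the limit when it cannot. We study a single settlement vote among risk-neutral, independently controlled voters whose ballots and slashes cannot be proved to others. The attacker may offer any randomized, nonnegative payments that depend on the published result.

For stakes $\sigma_i$ and any family of pairwise intersecting quorums, let

$$\Phi=\min_{\text{quorum }H}\Big(\sum_{i\in H}\sqrt{\sigma_i}\Big)^2 .$$

We give a protocol whose cost of corruption is arbitrarily close to $\Phi$. It settles correctly whenever some quorum is honest, and it never slashes an honest voter. The value $\Phi$ is exactly optimal when a voter's slash depends only on its own ballot and the truth. No finite protocol with the same fault tolerance that uses only slashing exceeds $(e/2)\Phi$, and this constant is asymptotically sharp. With equal stakes and a fixed voting threshold, the stake needed to secure a batch therefore grows as the square root of its open interest. A variant keeps the gain without knowing who owns which account, provided ownership is in fact dispersed.

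## 1 Introduction

A prediction market pays its collateral to the positions that the settlement layer declares to be winners. Whoever can change that declaration can take the collateral. Liu, Yang, Zhao, Nayak, and Zhang [1] recently proposed a layered defense. Staked voters settle challenged markets, and a trusted second tier later slashes the stake behind any wrong result. A batch is admitted only if the stake needed to corrupt it covers the gain from doing so.

This design has a hard capacity. With total stake $\Sigma$ and voting threshold $\alpha$, it admits a total manipulation gain of at most $\alpha\Sigma$. The capacity already binds in practice. In the data of [1], 24 challenged Polymarket markets needed more stake than UMA's voters held, and some stake snapshots could not back a single five-million-dollar market. The largest markets are thus handed back to the trusted operator.

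The capacity comes from treating a coalition as one decision maker. A real briber must also make sure that the voters it pays cast the votes it paid for. This leads to our question: *how much open interest can a given set of voters secure, if settlement must proceed despite a faulty minority?*

**Protocol design and its challenges.** Two natural approaches fail.

The first is to give slashed stake to dissenters. In alerting protocols this makes bribery quadratically expensive [2, 3], because one dissenter stops the attack and collects everything. A fault-tolerant vote must be able to overrule dissenters. The attacker can then leave many of them unbribed and dilute the prize (Proposition 5.1).

The second is to keep threshold voting and hide the ballots. The attacker then recruits a minimal quorum and promises each member its stake if the attack succeeds. Every member is pivotal, so the result itself serves as a receipt.

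**Our protocol.** Each voter secretly reports an outcome and chooses what fraction of its stake to wager on it. The outcome is accepted with probability equal to a weighted geometric mean of a quorum's wagers. Honest voters wager everything, so an honest quorum settles with certainty.

A bribed voter can always shade its wager. Shading saves a fixed fraction of its slash, but it reduces the chance of success by a much smaller fraction. To prevent this, the attacker must promise each voter far more than that voter stands to lose.

For example, take 100 independent voters with 100,000 dollars of stake each and $\alpha=0.65$. Threshold voting secures 6.5 million dollars. In our model, the same voters with the same fault tolerance secure any amount below 422.5 million.

| Ballots | Transfers | Supremum of the cost of corruption |
|---|---|---|
| Public | Slashing only | $\min_H\sum_{i\in H}\sigma_i$ |
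| Public | Redistribution allowed | At most $4(\Sigma+R)/(1-\alpha)$, for threshold $\alpha<1$ |
| Secret | Slashing by own ballot | Exactly $\Phi$ |
| Secret | Slashing only | Between $\Phi$ and $(e/2)\Phi$; tends to $(e/2)\Phi$ as $\max_i\sigma_i/\Phi\to0$ |
| Secret | Redistribution allowed | Between $\Phi$ and $e\nu(\Sigma+R)$ |

*Table 1: Capacity of finite protocols that settle whenever a quorum is honest. Here $R$ is the operator's subsidy and $\nu$ is the number of voters in a smallest quorum.*

**Contributions.** In the model of Section 2, we prove the following.

- **Security beyond the stake.** Secret wagers achieve a cost of corruption arbitrarily close to $\Phi$, for every stake vector and quorum system (Theorem 4.2). For threshold quorums, a pseudonymous version retains the guarantee $\alpha\Sigma$ of [1] in expectation, even against a perfect cartel. Against independent owners its guarantee grows with their effective number (Theorem 4.3).
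- **Matching attacks.** We prove the upper bounds in Table 1. The main one, Theorem 5.3, corrupts any finite protocol without observing a ballot, however its penalties couple the voters.
- **Settlement at scale.** With stake $\sigma$ per voter and a fixed threshold, $\Theta(\sqrt{G/\sigma})$ voters are necessary and sufficient for a batch of total gain $G\ge\sigma$. With per-market committees, they settle $m$ markets using $O(G/\sigma+m\log 2m)$ verifications (Section 6).

## 2 Settlement Model

### 2.1 Model Primitives

**Voters and markets.** Voter $i\in V=\{1,\dots,n\}$ has slashable stake $\sigma_i>0$. We write $\sigma(H)=\sum_{i\in H}\sigma_i$ and $\Sigma=\sigma(V)$. A batch has $m$ markets. Market $j$ has a finite outcome set $\Omega_j$ with at least two elements, and a manipulation gain $\pi_j>0$. Let $\Omega=\prod_j\Omega_j$ and $G=\sum_j\pi_j$. The correct outcome vector is $o^\star\in\Omega$. As in [1], a participating voter verifies its markets and learns their correct outcomes.

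A *result* $y$ assigns each market an outcome or the symbol $\bot$, which defers it to the second tier. A result is *wrong* if some market receives an incorrect outcome. Its gain $g(y)$ is the sum of $\pi_j$ over those markets.

**Quorums.** A quorum system $\mathcal Q$ is a nonempty family of nonempty subsets of $V$, any two of which intersect. The main example is the *threshold system* $\{H:\sigma(H)\ge\alpha\Sigma\}$ with $1/2<\alpha\le1$. We define

$$\Phi=\min_{H\in\mathcal Q}\Big(\sum_{i\in H}\sqrt{\sigma_i}\Big)^2,\qquad \nu=\min_{H\in\mathcal Q}|H|.$$

**Definition 2.1 (Settlement protocol).** A protocol gives each voter a finite ballot set $A_i$ and an honest ballot $h_i(o)$ for each $o\in\Omega$. A ballot profile $a$ determines a distribution over results. After review, voter $i$ is charged an expected amount $s_i(a,o^\star)\le\sigma_i$.

The protocol is *$\mathcal Q$-live* if, whenever all members of some quorum cast $h_i(o)$, the result is $o$ with probability one.

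A ballot may encode a complete strategy, so the definition covers finite interactive protocols. We write $s_i(a)$ when $o^\star$ is fixed, and we distinguish three classes of charges.

- A protocol is *slashing-only* if $s_i\ge0$.
- It is *separable* if, in addition, $s_i$ depends only on $a_i$ and $o^\star$.
- It has *subsidy $R\ge0$* if $\sum_is_i\ge-R$. This class allows slashed stake to be paid to other voters.

Flat participation fees do not affect the choice of ballot and are not counted as charges.

### 2.2 Security Model

**Threat model.** Voters are risk-neutral, and each chooses its own ballot. The second tier learns $o^\star$ and applies the charges, including after failed attacks. It does not reverse a settlement.

Only the result is published. A voter cannot prove to anyone which ballot it cast or how much it was slashed. This is receipt-freeness [14], extended to penalties. We treat it as an ideal functionality and discuss it in Section 7.

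**Definition 2.2 (Bribery contract).** An attacker who knows $o^\star$ commits to a finitely supported random state $\omega$, private recommendations $a_i(\omega)\in A_i$, and payments $b_i(\omega,y)\ge0$. The contract is *obedient* if no voter can increase $\mathbb E[b_i-s_i]$ by casting some function of its recommendation in place of the recommendation, while the others comply.

Payments have no cap, and the attacker chooses the equilibrium. Every Nash or correlated equilibrium induced by such payments is an obedient contract, since giving voters more information only adds constraints. A voter's own market positions count as part of $b_i$.

**Definition 2.3 (Cost of corruption).** The cost of corruption of a protocol is the infimum of

$$\frac{\mathbb E\sum_ib_i}{\Pr[y\text{ is wrong}]}$$

over all $o^\star$ and all obedient contracts with a positive denominator. The protocol *secures the batch* if $\mathbb E\,g(y)\le\mathbb E\sum_ib_i$ for every $o^\star$ and every obedient contract.

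A cost of corruption of at least $G$ secures the batch. Conversely, the attacks in Section 5 make every market wrong, so each is profitable once $G$ exceeds the stated bound.

## 3 Protocol Design

The *wager protocol* has a precision $\eta\in(0,1)$ and exponents $\gamma_i>0$. Put $\theta=1-\eta$, and choose an integer $K\ge 1$ with $\theta^K\le\eta\gamma_i$ for all $i$.

**Protocol workflow.**

*1. Wager.* Each voter secretly abstains or submits a claim $v\in\Omega$ with a wager $x\in\{1,\theta,\dots,\theta^K\}$. The honest ballot for $o$ is $(o,1)$.

*2. Settlement.* Let $x_i^v$ be voter $i$'s wager if it claimed $v$, and zero otherwise. Define

$$F_v=\max_{H\in\mathcal Q}\ \prod_{i\in H}(x_i^v)^{\gamma_i}.$$

Since quorums intersect, at most one $v$ has $F_v>0$. The result is this $v$ with probability $F_v$. Otherwise the whole batch is deferred.

*3. Accountability.* A voter who submitted $(v,x)$ with $v\ne o^\star$ is secretly slashed $\sigma_i(\eta+\theta x)$. Other voters lose nothing.

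The protocol is separable and $\mathcal Q$-live, and it never slashes an honest voter. When a quorum is honest, the lottery has no effect.

## 4 Economic Security

We first show that a deviation which saves much, and changes the result little, is expensive to deter. We then choose the exponents. Omitted proofs are in Appendix A.

**Lemma 4.1 (Deviation bound).** *Fix an obedient contract and a voter $i$. Suppose each ballot $t$ has an alternative $d(t)$ and a number $\lambda(t)>0$ with the following property. Whatever the others cast, replacing $t$ by $d(t)$ removes at most a fraction $\lambda(t)$ of the probability of each result. Then*

$$\mathbb E\,b_i\ \ge\ \mathbb E\left[\frac{s_i(a)-s_i(d(a_i),a_{-i})}{\lambda(a_i)}\right].$$

*If only wrong results lose probability, the bound also holds for $\mathbb E[b_i\mathbf 1\{y\text{ wrong}\}]$.*

*Proof.* Let the voter deviate only when it is told $t$. Payments are nonnegative, so it forgoes at most $\lambda(t)\,\mathbb E[b_i\mathbf 1\{a_i=t\}]$. By obedience, this is at least its expected saving on the event $a_i=t$. Divide by $\lambda(t)$ and sum over $t$. In the second case, only payments on wrong results can be forgone. ∎

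**Economic-security guarantee.** Square-root exponents give our first main result.

**Theorem 4.2 (Security of secret wagers).** *For any stakes and quorum system, run the wager protocol with $\gamma_i=\sqrt{\sigma_i/\Phi}$. Every obedient contract satisfies*

$$\mathbb E\Big[\mathbf 1\{y\text{ wrong}\}\sum_ib_i\Big]\ \ge\ (1-\eta)^2\,\Phi\,\Pr[y\text{ wrong}].$$

*In particular, the cost of corruption is at least $(1-\eta)^2\Phi$.*

**Proof intuition.** Lowering a false wager $x_i$ by one step saves about $\eta\sigma_ix_i$. It costs at most about a fraction $\eta\gamma_i$ of the success probability. Voter $i$ must therefore be paid about $\sigma_ix_i/\gamma_i=\Phi\gamma_ix_i$. The attacker pays for an arithmetic mean of the wagers and receives only their geometric mean.

**Pseudonymous voters.** Square-root exponents presume that the protocol knows which accounts are independent. We now let $V$ be a set of accounts, partitioned in an unknown way among *owners*. An owner chooses all its ballots jointly and receives one payment. The attacker may also control some accounts directly, and these need not be obedient.

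**Theorem 4.3 (Unknown ownership).** *Use the threshold system, fix $0\le\varphi<\alpha$, and set $\gamma_i=\sigma_i/((\alpha-\varphi)\Sigma)$.*

*(i) For every ballot profile, the total slash is at least $\alpha\Sigma\cdot\Pr[y\text{ wrong}]$.*

*(ii) Suppose the attacker directly controls at most $\varphi\Sigma$ of the stake. For a set $H'$ of the remaining accounts, let $p_u$ be owner $u$'s share of $\sigma(H')$. Let $N$ be the minimum of $\exp(-\sum_up_u\ln p_u)$ over all such sets with $\sigma(H')\ge(\alpha-\varphi)\Sigma$. Then the cost of corruption is at least*

$$(1-\eta)^2(\alpha-\varphi)\,\Sigma\,N.$$

Part (i) needs neither secrecy nor independence. If both fail, the protocol still secures a gain of $\alpha\Sigma$ in expectation.

Part (ii) gives dispersed ownership a monetary value. If no independent owner holds more than $\Sigma/k$, then $N\ge(\alpha-\varphi)k$. The cost of corruption is then at least $(1-\eta)^2(\alpha-\varphi)^2k\Sigma$, and the protocol need not know $k$.

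## 5 Limits of Economic Security

We now bound what other protocols can achieve. We begin with public ballots, which means that payments may also depend on the ballots actually cast.

**Proposition 5.1 (Public ballots).** *With public ballots, the largest cost of corruption of a $\mathcal Q$-live slashing-only protocol is $\min_{H\in\mathcal Q}\sigma(H)$. For a threshold system with $\alpha<1$, every live protocol with subsidy $R$ has cost of corruption at most $4(\Sigma+R)/(1-\alpha)$.*

At constant fault tolerance, secrecy is therefore necessary for security that is superlinear in the available funds. With secrecy, the wager protocol is optimal among separable protocols.

**Theorem 5.2 (Exact capacity of separable protocols).** *For any stakes and quorum system, the supremum of the cost of corruption over $\mathcal Q$-live separable protocols is exactly $\Phi$.*

The attack promises each member of a quorum a flat success bonus proportional to $\sqrt{\sigma_i}$. The voters then play a potential game, and maximizing the potential yields an equilibrium in which the attack can succeed.

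This argument breaks when penalties depend on other voters' ballots. A protocol could punish whoever lies most boldly, so that bribed voters undercut one another until the attack collapses. Our second main result limits all such designs.

**Theorem 5.3 (Attack on every protocol).** *Fix any stakes, any quorum system, and any $\mathcal Q$-live protocol.*

*(i) If the protocol is slashing-only, its cost of corruption is at most $(e/2)\Phi$.*

*(ii) If it has subsidy $R$, its cost of corruption is at most $e\nu(\Sigma+R)$.*

**Proof intuition.** After a reduction, the attacker's best profit is the value of a linear program. A dual solution assigns each voter a Markov chain on its ballots. No quorum member's chain can reduce the success probability faster than at unit exponential rate. To certify security, the chains must also reduce the voters' charges quickly.

We start a quorum on a false report and run each member's chain for an independent random time. If the mean times sum to one, the attack still succeeds with probability at least $1/e$. Charges are bounded, so they cannot have been falling quickly throughout.

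**Proposition 5.4 (The constant is sharp).** *Let $\bar\gamma=\max_i\sqrt{\sigma_i/\Phi}$ and suppose $\bar\gamma<1/2$. The supremum of the cost of corruption over $\mathcal Q$-live slashing-only protocols that never slash honest voters is at least $(1-2\bar\gamma)(e/2)\Phi$.*

For $n$ voters of stake $\sigma$ and a fixed threshold $\alpha$, the capacity of slashing-only protocols is thus $(e/2+o(1))\alpha^2n^2\sigma$. Redistribution without subsidy can improve it by a factor of at most $2/\alpha$ asymptotically.

## 6 Settlement Liveness

Voters must also be willing to verify. We keep the convention of [1] that participation includes verification, and we pay each voter its verification cost as a flat fee. Without bribes, honest participation is then an equilibrium. With a common cost per verification, reward expenditure is proportional to the number of verifications. In this section all voters are independent and have stake $\sigma$.

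**Corollary 6.1 (Committee size).** *The wager protocol with threshold $\alpha$ secures the batch if $n\ge\sqrt{G/\sigma}/((1-\eta)\alpha)$. Any protocol with subsidy zero that settles when all voters are honest and secures the batch has $n\ge\sqrt{G/(e\sigma)}$.*

*Proof.* Apply Theorem 4.2 with $\Phi=\lceil\alpha n\rceil^2\sigma$, and Theorem 5.3(ii) with $\mathcal Q=\{V\}$. ∎

The admission certificate of [1] requires at least $G/(\alpha\sigma)$ voters and as many verifications. For a single large market, both the locked stake and the reward therefore fall from linear in $G$ to its square root.

**Multi-market construction.** In a large batch, asking everyone to verify everything is wasteful. We instead restake each voter across many small committees and let one wager cover all of its votes. Fix $\alpha\in(1/2,1)$, put $\gamma=1/((\alpha-\frac12)n)$, and choose $K\ge1$ with $2^{-K}\le\gamma/2$.

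*1. Committee selection.* Market $j$ receives $k_j=\lceil(12\pi_j/\sigma+\ln m)/c_\alpha\rceil$ seats, where $c_\alpha>0$ is defined in Appendix A.6. Each seat is publicly assigned to an independent uniformly random voter.

*2. Voting.* Each voter secretly votes on its markets and submits one wager $x_i\in\{1,\frac12,\dots,2^{-K},0\}$. An honest voter votes correctly and wagers one. A market's *tally* is the outcome that holds at least an $\alpha$ fraction of its seats, or $\bot$ if there is none.

*3. Settlement.* With probability $F=\max_{|H|\ge\alpha n}\prod_{i\in H}x_i^\gamma$, the tallies become the result. Otherwise the batch is deferred.

*4. Accountability.* If some tally is an incorrect outcome, each voter who cast any incorrect vote loses $\sigma/2$. It loses a further $\sigma(1+x_i)/4$ if $x_i>0$.

**Theorem 6.2 (Restaked wagers).** *Let $n\ge4\sqrt{G/\sigma}/(\alpha-\frac12)$. With probability at least $1-1/n^2$ over the committees, the construction secures the batch, even against an attacker who knows the committees. It uses $O_\alpha(G/\sigma+m\log2m)$ verifications and never slashes an honest voter. A market settles correctly whenever honest voters form an $\alpha$ fraction of $V$ and hold an $\alpha$ fraction of that market's seats.*

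**Proof intuition.** A minority of the voters controls few committees, so ordinary slashing covers its gain. A majority overlaps every quorum in a linear number of voters, so the wager bound applies to it.

## 7 Discussion

**Secrecy and review.** Commit-reveal voting does not meet our secrecy assumption. Slashed amounts must stay hidden, even in aggregate, so they cannot fund visible compensation. Voters must also be unable to hand their keys to a device that votes for them [15]. We do not construct such a system.

The wager protocol needs a review only after a wrong or deferred result. Theorems 4.2 and 4.3 remain true if all charges are waived when the result is $o^\star$ (Appendix A.1). We regard the protocol of Proposition 5.4 only as a witness of tightness. Its charges tell a voter something about other ballots, and our model does not let the attacker collect that information.

**Deposits and buyouts.** Suppose voters can lodge deposits with the attacker, totaling $D$. Adding each deposit to its voter's payment makes all payments nonnegative. Theorem 4.2 then shows that net payments after a wrong result average at least $(1-\eta)^2\Phi-D$. With large deposits, the attacker can use group penalties [6], and the additional protection can disappear. It also disappears if the attacker can acquire a quorum of stake outright. In both cases Theorem 4.3(i) still applies.

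**Repeated votes.** Our guarantees concern one vote. A single bonus can be conditioned on several results, so costs of corruption do not add across votes. A deployment should keep one batch outstanding and replace the voters after a wrong settlement.

**Capped attackers.** The attack in Theorem 5.3 may promise large bonuses with small probability. It does not bound nonseparable protocols against an attacker whose payments have a hard cap. The attack in Theorem 5.2 needs a budget only slightly above $\Phi$.

## 8 Related Work

**Stake-backed security.** We take the layered architecture, the verification costs, and the capacity problem from Liu et al. [1]. Their security analysis builds on restaking models [16, 17], in which a coalition acts as one party. Our results are consistent with theirs, because we remove the coalition's ability to enforce votes. Budish, Lewis-Pye, and Roughgarden [18] study when slashing can be carried out at all. Here the second tier guarantees it.

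**Superlinear bribery costs.** Chainlink 2.0 [2] proposed quadratic bribery costs through concentrated rewards. Mouallem et al. [3] formalized this idea and proved a quadratic upper bound. In their setting one valid alert defeats the attack, and the upper bound pays nodes for observable actions. We obtain quadratic costs for votes that overrule a faulty minority, without redistribution, and our upper bounds hold when actions are hidden.

Dal Bó [5] studies bribes that depend on pivotality, and the effect of secrecy on them. Breckenridge et al. [4] measure how publishing weighted tallies affects bribery, and add noise while preserving the winner. We randomize acceptance itself and optimize over the whole protocol.

**Contract theory.** The attacker faces moral hazard in a team [6, 7], and we design the team's production function to be as costly as possible. Sums of square roots of costs appear in the analysis of multi-agent contracts by Dütting et al. [8]. The potential-game structure of flat success bonuses, used in Theorem 5.2, is also known [9].

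Contracts with secret recommendations follow Rahman and Obara [11]. The condition in Lemma 4.1 is a one-sided form of differential privacy [13]. Our proof of Theorem 5.3 adapts Myerson's dual reduction [10] and the duality argument of Hart and Schmeidler [12]. Those arguments use stationary distributions, whereas our bound comes from stopping the chains at random finite times.

## 9 Conclusions

When ballots and slashes are unverifiable and voters act independently, settlement capacity is governed by the squared sum of the square roots of a quorum's stakes. Secret wagers approach this value while preserving fault tolerance. No separable protocol does better, and no slashing-only protocol does better by more than a factor of $e/2$. Under these assumptions, a fixed pool of stake can secure open interest many times its own size.

## References

[1] J. Liu, S. Yang, X. Zhao, K. Nayak, and F. Zhang. The oracle is not enough: Secure settlement for prediction markets. arXiv:2611.31866, 2026.

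[2] L. Breidenbach et al. Chainlink 2.0: Next steps in the evolution of decentralized oracle networks. Whitepaper, 2021.

[3] M. Mouallem, L. Breidenbach, I. Eyal, and A. Juels. Resilient alerting protocols for blockchains. CCS, 2026. arXiv:2602.10892.

[4] S. Breckenridge, D. Vilardell, A. Fábrega, A. Zhao, P. McCorry, R. Solari, and A. Juels. B-Privacy: Defining and enforcing privacy in weighted voting. arXiv:2509.17871, 2025.

[5] E. Dal Bó. Bribing voters. *American Journal of Political Science*, 51(4), 2007.

[6] B. Holmström. Moral hazard in teams. *Bell Journal of Economics*, 13(2), 1982.

[7] M. Babaioff, M. Feldman, and N. Nisan. Combinatorial agency. EC, 2006.

[8] P. Dütting, T. Ezra, M. Feldman, and T. Kesselheim. Multi-agent contracts. STOC, 2023.

[9] P. Dütting, T. Ezra, M. Feldman, and T. Kesselheim. Multi-agent combinatorial contracts. SODA, 2025.

[10] R. Myerson. Dual reduction and elementary games. *Games and Economic Behavior*, 21, 1997.

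[11] D. Rahman and I. Obara. Mediated partnerships. *Econometrica*, 78(1), 2010.

[12] S. Hart and D. Schmeidler. Existence of correlated equilibria. *Mathematics of Operations Research*, 14(1), 1989.

[13] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[14] J. Benaloh and D. Tuinstra. Receipt-free secret-ballot elections. STOC, 1994.

[15] M. Kelkar, K. Babel, P. Daian, J. Austgen, V. Buterin, and A. Juels. Complete knowledge: Preventing encumbrance of cryptographic secrets. CCS, 2024.

[16] N. Durvasula and T. Roughgarden. Robust restaking networks. ITCS, 2025.

[17] R. Bar-Zur and I. Eyal. Elastic restaking networks. CCS, 2025.

[18] E. Budish, A. Lewis-Pye, and T. Roughgarden. The economic limits of permissionless consensus. arXiv:2405.09173, 2024.

## A Omitted Proofs

We use the following form of the weighted AM–GM inequality. If $x_i\in[0,1]$, $\gamma_i>0$, and $\Gamma=\sum_i\gamma_i\ge1$, then

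$$\prod_ix_i^{\gamma_i}\le\prod_ix_i^{\gamma_i/\Gamma}\le\sum_i\frac{\gamma_i}{\Gamma}x_i\le\sum_i\gamma_ix_i.\tag{1}$$

In every attack we fix $o^\star$ and a vector $o'$ that differs from it in all markets. *Success* means that the result is $o'$.

### A.1 Security of Secret Wagers

*Proof of Theorem 4.2.* Let $x_i$ be voter $i$'s wager if its claim is false, and zero otherwise. We apply Lemma 4.1, for now with arbitrary exponents.

- If $x_i=0$, the voter keeps its ballot and $\lambda=1$.
- If $x_i>\theta^K$, the voter lowers its wager to $\theta x_i$ and saves $\sigma_i\theta\eta x_i$. The acceptance probability of its claim is multiplied by a factor in $[\theta^{\gamma_i},1]$. Since $1-\theta^{\gamma_i}\le\gamma_i\ln(1/\theta)\le\gamma_i\eta/\theta$, we take $\lambda=\gamma_i\eta/\theta$.
- If $x_i=\theta^K$, the voter abstains and $\lambda=1$. It saves at least $\eta\sigma_i\ge\sigma_ix_i/\gamma_i$.

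In each case the saving divided by $\lambda$ is at least $\theta^2\sigma_ix_i/\gamma_i$. Probability moves only from a wrong result to deferral. Hence

$$\mathbb E\big[b_i\mathbf 1\{y\text{ wrong}\}\big]\ge\theta^2\,\frac{\sigma_i}{\gamma_i}\,\mathbb E\,x_i.\tag{2}$$

Now take $\gamma_i=\sqrt{\sigma_i/\Phi}$. Then $\sigma_i/\gamma_i=\Phi\gamma_i$, and the exponents of every quorum sum to at least one. Apply (1) to a quorum that attains $F_v$ for a false claim $v$. This gives $\Pr[y\text{ wrong}\mid a]\le\sum_i\gamma_ix_i$ for every profile $a$. Summing (2) over $i$ proves the theorem. ∎

**Waiving charges.** These deviations do not change the probability that the result is $o^\star$. If charges are waived on that event, all savings remain nonnegative. They are unchanged on profiles where a wrong result is possible, because $F_{o^\star}=0$ there. Only those profiles contribute to $\Pr[y\text{ wrong}]$, so this proof and the next are unaffected.

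### A.2 Unknown Ownership

*Proof of Theorem 4.3.* Fix a profile whose probability $F$ of a wrong result is positive, and let $H$ be a quorum attaining it. Define $x_i$ as above.

(i) We have $\eta+\theta x_i\ge x_i$ and $\gamma_i\ge\sigma_i/\sigma(H)$. By AM–GM, the total slash is at least

$$\sum_{i\in H}\sigma_ix_i\ge\sigma(H)\prod_{i\in H}x_i^{\sigma_i/\sigma(H)}\ge\alpha\Sigma F.$$

(ii) Treat each owner $u$ as one voter, and let $\bar x_u$ be the largest $x_i$ among its accounts. Let it apply the deviation of Appendix A.1 to one account attaining this maximum. Every account has $\sigma_i/\gamma_i=(\alpha-\varphi)\Sigma$, so Lemma 4.1 gives

$$\mathbb E\,b_u\ge\theta^2(\alpha-\varphi)\Sigma\;\mathbb E\,\bar x_u.$$

Remove the attacker's accounts from $H$ to obtain $H'$. Then $\sigma(H')\ge(\alpha-\varphi)\Sigma$, so $\gamma_i\ge\sigma_i/\sigma(H')$. With $p_u$ the owners' shares of $H'$, this gives $F\le\prod_u\bar x_u^{p_u}$. Applying AM–GM over the owners with $p_u>0$,

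$$\sum_u\bar x_u\ge\prod_u(\bar x_u/p_u)^{p_u}\ge NF.$$

Taking expectations and summing the payment bounds completes the proof. ∎

### A.3 Public Ballots and Separable Protocols

*Proof of Proposition 5.1.* Consider a slashing-only protocol and a quorum $H$. Pay each member $\sigma_i$ if it casts $h_i(o')$, and let the other voters play a Nash equilibrium of the remaining finite game. A member earns at least zero by complying and at most zero otherwise. The attack succeeds with certainty at cost $\sigma(H)$.

For the converse, accept a claim exactly when a quorum reports it, and fully slash false reports. An honest report earns at least zero, so obedience gives $\mathbb E\,b_i\ge\mathbb E\,s_i$. A wrong result slashes a whole quorum.

Now allow redistribution, and put $q=(1-\alpha)/2$. Independently declare each voter *free* with probability $q$ and *bound* otherwise. Bound voters cast $h_i(o')$. Free voters follow a Nash equilibrium of the finite game in which each minimizes its expected charge without seeing the others' types.

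Let $f_i$ and $c_i$ be voter $i$'s expected charges when free and when bound. Types are independent, so no ballot has expected charge below $f_i$. Pay a bound voter $c_i-f_i\ge0$ if it casts $h_i(o')$. This contract is obedient.

The subsidy constraint gives $\sum_i(c_i-q(c_i-f_i))\ge-R$. Since $c_i\le\sigma_i$, total payments are at most $(\Sigma+R)/q$. By Markov's inequality, the free stake exceeds $(1-\alpha)\Sigma$ with probability at most $1/2$. Otherwise the bound voters form a quorum and the attack succeeds. The cost of corruption is at most $2(\Sigma+R)/q$. ∎

*Proof of Theorem 5.2.* The lower bound follows from Theorem 4.2 as $\eta\to0$.

For the upper bound, let $H$ attain $\Phi$ and fix $\kappa>1$. Offer each $i\in H$ the success bonus $b_i=\kappa\sqrt{\Phi\sigma_i}$. Every other voter receives nothing and casts a ballot that minimizes its own charge. Let $F(a)$ be the success probability, and recommend ballots for $H$ that maximize

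$$\Psi(a)=F(a)-\sum_{i\in H}\frac{s_i(a_i)}{b_i}.$$

A deviation by $i\in H$ changes its payoff by $b_i$ times the change in $\Psi$, so the contract is obedient. If all members cast $h_i(o')$, liveness gives $\Psi\ge1-\sum_{i\in H}\sigma_i/b_i=1-1/\kappa$. Hence $F\ge\Psi\ge1-1/\kappa>0$ at the maximizer. The bonuses total $\kappa\Phi$ and are paid only on success. Let $\kappa\to1$. ∎

### A.4 The Attack on Every Protocol

We prove a statement about finite games, in a form suited to induction. A *game* consists of finite ballot sets $A_i$, charges $s_i(a)\le\sigma_i$, a success probability $F(a)\in[0,1]$, and a nonempty set $H\subseteq V$. We extend $s_i$ and $F$ multilinearly to independent mixed ballots. We require mixed ballots $(\mu_i)_{i\in H}$ such that $F(\mu_H,a_{-H})=1$ for all $a_{-H}$.

A *simple contract* draws recommendations $a$ from a distribution $p$. On success it pays $b_i(a)\ge0$ to each $i\in H$, and it makes no other payments. For a gain $G>0$, its profit is $\sum_ap(a)F(a)\big(G-\sum_{i\in H}b_i(a)\big)$.

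**Lemma A.1.** *The supremum of the profit over obedient simple contracts is at least $G/e-C$, where*

*(i) $C=\frac12\big(\sum_{i\in H}\sqrt{\sigma_i}\big)^2$ if all charges are nonnegative;*

*(ii) $C=|H|(\Sigma+R)$ if $\sum_is_i\ge-R$ everywhere.*

*Proof.* Write $q_i(a)=p(a)b_i(a)$, with $q_i=0$ for $i\notin H$. Obedience says that, for all $i$ and all distinct $t,t'\in A_i$,

$$D_i(t,t'):=\sum_{a:\,a_i=t}\Big[p(a)\big(s_i(t',a_{-i})-s_i(a)\big)-q_i(a)\big(F(t',a_{-i})-F(a)\big)\Big]\ge0.$$

Multipliers $\beta_i(t,t')\ge0$ are the jump rates of a continuous-time Markov chain on $A_i$. Its generator acts on functions of profiles by

$$(L_if)(a)=\sum_{t'\ne a_i}\beta_i(a_i,t')\big(f(t',a_{-i})-f(a)\big).$$

Let $P_i^\tau=e^{\tau L_i}$, and let $P_i^\infty$ be its limit as $\tau\to\infty$. These operators preserve inequalities, and those of different voters commute. By definition,

$$\sum_{i,t,t'}\beta_i(t,t')D_i(t,t')=\sum_a\Big[p(a)\sum_iL_is_i(a)-\sum_{i\in H}q_i(a)L_iF(a)\Big].\tag{3}$$

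We use induction on $\sum_i|A_i|$. Games in which every voter has one ballot fall under Case 2.

**Case 1: some nonzero $\beta$ satisfies $\sum_iL_is_i\le0$ and $L_iF\ge0$ for all $i\in H$, at every profile.**

Let $A_i'$ consist of the stationary distributions of the closed communicating classes of chain $i$. Then $|A_i'|\le|A_i|$, with strict inequality if $\beta_i\ne0$. Started at any ballot $t$, the chain converges in law to a mixture $\hat t$ of elements of $A_i'$.

For $i\in H$, the inequality $L_iF\ge0$ gives $P_i^\infty F\ge F$. Replacing each $\mu_i$ by its limiting distribution therefore keeps the success probability equal to one. The sets $A_i'$ thus form a smaller game with the same bounds on charges, and the induction hypothesis applies to it.

It remains to transfer contracts back. Fix $i$ and $a'_{-i}\in\prod_{k\ne i}A_k'$. Averaging $\sum_kL_ks_k\le0$ over the stationary ballots $a'_{-i}$ removes every term with $k\ne i$. Thus $L_is_i(\cdot,a'_{-i})\le0$, and so

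$$s_i(\hat t,a'_{-i})\le s_i(t,a'_{-i})\qquad\text{for all }t\in A_i.$$

For $i\in H$ we also have $F(\hat t,a'_{-i})\ge F(t,a'_{-i})$. Hence, under any simple contract of the smaller game, casting $t$ is no better than casting the mixture $\hat t$.

Take an obedient contract of the smaller game. Draw $a'$ from it, draw each recommendation $a_i$ independently from $a_i'$, and pay $b_i(a')$ on success. Distinct classes are disjoint, so $a_i$ reveals $a_i'$ and carries no further information about the other ballots or the bonus.

Given $a_i'$, no ballot $t$ earns more than $\hat t$, and by obedience $\hat t$ earns no more than $a_i'$. Every ballot in the support of $a_i'$ is therefore optimal. We obtain an obedient simple contract of the original game with the same profit.

**Case 2: no such $\beta$ exists.**

Ville's theorem of the alternative states that for a real matrix $M$, either $Mz>0$ for some $z\ge0$, or $\beta^\top M\le0$ for some nonzero $\beta\ge0$. By (3), the second alternative is Case 1. Hence some $(p,q)\ge0$ makes every $D_i(t,t')$ strictly positive. Adding a small constant to $p$ and rescaling, we may assume that $p$ is a probability distribution with full support. Call this point $(p^\circ,q^\circ)$.

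Consider the linear program

$$\max\ \sum_aF(a)\Big(Gp(a)-\sum_{i\in H}q_i(a)\Big)\quad\text{subject to}\quad D\ge0,\quad p,q\ge0,\quad\sum_ap(a)=1.$$

It is feasible and bounded above by $G$. Let $U$ be its value. Mixing an optimum with a small weight on $(p^\circ,q^\circ)$ gives a feasible point where $p$ has full support. There $b_i=q_i/p$ defines an obedient contract. The supremum of the profit therefore equals $U$.

By strong duality and (3), there are rates $\beta\ge0$ such that, at every profile,

$$GF+\sum_iL_is_i\le U,\qquad L_iF\ge-F\quad(i\in H).\tag{4}$$

We evaluate the first inequality at a random profile $X$ with independent coordinates. For $i\notin H$, draw $X_i$ from a stationary distribution of chain $i$, so that $\mathbb E\,L_is_i(X)=0$. For $i\in H$, start chain $i$ from $\mu_i$ and run it for an independent random time $T_i$. We will choose these times so that $\sum_{i\in H}\mathbb E\,T_i=1$.

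The second inequality in (4) gives

$$\frac{d}{d\tau}\big(e^\tau P_i^\tau F\big)=e^\tau P_i^\tau(F+L_iF)\ge0,$$

so $P_i^\tau F\ge e^{-\tau}F$. Apply this to each member of $H$ and use Jensen's inequality to get

$$\mathbb E\,F(X)\ge\mathbb E\exp\Big(-\sum_{i\in H}T_i\Big)\ge1/e.$$

For $i\in H$, let $\psi_i(\tau)$ be voter $i$'s expected charge when its chain runs for time $\tau$ and the others cast $X_{-i}$. Then $\mathbb E\,L_is_i(X)=\mathbb E\,\psi_i'(T_i)$. By (4), it suffices to show that $\sum_{i\in H}\mathbb E\,\psi_i'(T_i)\ge-C$.

(i) Put $Z=\sum_{i\in H}\sqrt{\sigma_i}$, and let $T_i$ be uniform on $[0,\tau_i]$ with $\tau_i=2\sqrt{\sigma_i}/Z$. Since $0\le\psi_i\le\sigma_i$,

$$\mathbb E\,\psi_i'(T_i)=\frac{\psi_i(\tau_i)-\psi_i(0)}{\tau_i}\ge-\frac{Z\sqrt{\sigma_i}}2.$$

These bounds sum to $-Z^2/2$.

(ii) Let $T_i$ be exponential with mean $1/|H|$. Integration by parts gives

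$$\mathbb E\,\psi_i'(T_i)=|H|\big(\mathbb E\,s_i(X)-\psi_i(0)\big)\ge-|H|\big(\sigma_i-\mathbb E\,s_i(X)\big).$$

The terms $\sigma_i-\mathbb E\,s_i(X)$ are nonnegative, and their sum over all of $V$ is at most $\Sigma+R$. ∎

*Proof of Theorem 5.3.* Let $F$ be the probability of the result $o'$, and let $\mu_i=h_i(o')$. By liveness, any quorum $H$ gives a game as above. Choose $H$ to attain $\Phi$ for part (i) and $\nu$ for part (ii). For every $G>eC$, Lemma A.1 yields an obedient contract with $G\Pr[y=o']>\mathbb E\sum_ib_i$. Hence the cost of corruption is at most $eC$. ∎

### A.5 Sharpness of the Constant

*Proof of Proposition 5.4.* Let $\gamma_i=\sqrt{\sigma_i/\Phi}$. Fix $\eta\in(0,1/2)$, put $\delta=2\eta^2\min_i\gamma_i\le\eta$, and choose $K$ with $2\Phi e^{-K\delta}\le\eta\min_i\sigma_i$.

A voter abstains or submits a claim $v$ and a discount $z_i\in\{0,\delta,\dots,K\delta\}$. The honest discount is zero. Let $r_v$ be the least total discount of a quorum whose members all claim $v$, and let $r_v=\infty$ if there is none. Accept $v$ with probability $e^{-r_v}$, and otherwise defer. Only false claims are charged. A false claim $v$ costs

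$$\sigma_i\big[\eta+(1-\eta)(1-w_i)_+^2\big],\qquad w_i=\frac{z_i}{2\gamma_i(r_v+\eta)},$$

where $w_i=0$ if $r_v=\infty$. This protocol is $\mathcal Q$-live and slashing-only, and it never slashes an honest voter.

We apply Lemma 4.1. A false claimant with $z_i=K\delta$ abstains, with $\lambda=1$. Any other false claimant raises $z_i$ by $\delta$. This increases $r_v$ by at most $\delta$, so we take $\lambda=\delta$. All remaining ballots are kept.

Consider the second deviation. If $r_v=\infty$, the saving is zero. Otherwise put $t=r_v+\eta$. The new value of $w_i$ is at least

$$\frac{z_i+\delta}{2\gamma_i(t+\delta)}=\frac{t\,w_i+\delta/(2\gamma_i)}{t+\delta}.$$

If $w_i\ge1$, this is at least one and the saving is zero. If $w_i<1$, it is at least $w_i+\Delta_i$, where

$$\Delta_i=\frac{\delta(1-2\gamma_i)}{2\gamma_i(t+\delta)}\le\eta.$$

In both cases the saving is at least $2(1-\eta)\sigma_i\Delta_i(1-\eta-w_i)_+$. Using $\sigma_i/\gamma_i=\Phi\gamma_i$, we obtain

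$$\frac{\text{saving}}{\delta}\ge\frac{(1-\eta)(1-2\bar\gamma)\Phi}{r_v+2\eta}\;\gamma_i(1-\eta-w_i)_+.\tag{5}$$

In particular, all savings are nonnegative.

Now fix a profile in which a false claim $v$ has $r=r_v<\infty$, attained by a quorum $H$. If some member has $z_i=K\delta$, its saving alone is at least $\eta\sigma_i\ge2\Phi e^{-r}$. Otherwise, sum (5) over $H$ and use

$$\sum_{i\in H}\gamma_i(1-\eta-w_i)\ge1-\eta-\frac r{2(r+\eta)}\ge\frac12-\eta,\qquad\frac1{r+2\eta}\ge e^{1-2\eta-r}.$$

In either case, the savings divided by their values of $\lambda$ sum to at least

$$(1-\eta)(1-2\bar\gamma)\big(\tfrac12-\eta\big)e^{1-2\eta}\,\Phi\cdot e^{-r}.$$

The last factor is the probability of a wrong result. Apply Lemma 4.1 and let $\eta\to0$. ∎

### A.6 Restaked Wagers

*Proof of Theorem 6.2.* The verification count, the protection of honest voters, and the settlement condition follow directly from the construction. It remains to prove security.

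**The committees.** We claim that, with probability at least $1-1/n^2$, the following holds for every $A\subseteq V$ with $1\le|A|\le n/2$. The markets in which $A$ holds at least an $\alpha$ fraction of the seats have total gain at most $\sigma|A|/4$.

Let $\mathrm{KL}$ denote binary relative entropy, and define

$$c_\alpha=\inf_{0<p\le1/2}\frac{\mathrm{KL}(\alpha\|p)}{\ln(e/p)}.$$

The ratio is continuous and positive, and it tends to $\alpha$ as $p\to0$. Hence $c_\alpha>0$.

Fix $A$ of size $\ell$, and put $\Lambda_\ell=\ln(en/\ell)\ge1$. Let $I_j$ indicate that $A$ holds an $\alpha$ fraction of the seats of market $j$. By the Chernoff bound, $\Pr[I_j=1]\le e^{-c_\alpha k_j\Lambda_\ell}$. The choice of $k_j$ then gives

$$\mathbb E\exp(12\Lambda_\ell\pi_jI_j/\sigma)\le1+m^{-\Lambda_\ell}\le1+1/m.$$

The $I_j$ are independent, so Markov's inequality yields

$$\Pr\Big[\sum_j\pi_jI_j>\sigma\ell/4\Big]\le e^{1-3\ell\Lambda_\ell}.$$

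There are at most $e^{\ell\Lambda_\ell}$ sets of size $\ell$. For $1\le\ell\le n/2$ we have $\ell\Lambda_\ell\ge\ln(en)+(\ell-1)\ln2$. The total failure probability is thus at most $\frac43e\,(en)^{-2}<1/n^2$.

**The payments.** Fix committees with this property and an obedient contract. If some tally is an incorrect outcome, let $A$ be the set of voters who cast an incorrect vote. Otherwise let $A=\emptyset$. We apply Lemma 4.1 twice.

First, let each voter switch to its honest ballot, with $\lambda=1$. This gives $\mathbb E\,b_i\ge\frac\sigma2\Pr[i\in A]$.

Second, let each voter keep its votes and lower a positive wager by one step. Tallies do not depend on wagers, so $A$ is unchanged. The calculation of Appendix A.1, with stake $\sigma/2$ and $\eta=\theta=1/2$, gives $\mathbb E\,b_i\ge\frac\sigma{8\gamma}\mathbb E[x_i\mathbf 1\{i\in A\}]$.

Averaging the two bounds and summing over voters,

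$$\mathbb E\sum_ib_i\ge\mathbb E\Big[\frac{\sigma|A|}4+\frac\sigma{16\gamma}\sum_{i\in A}x_i\Big].\tag{6}$$

We compare the bracket with the expected gain at each ballot profile. If $|A|\le n/2$, the committee property bounds the gain by $\sigma|A|/4$.

If $|A|>n/2$, every set $H$ with $|H|\ge\alpha n$ satisfies $|H\cap A|\ge(\alpha-\frac12)n=1/\gamma$. By (1), $F\le\gamma\sum_{i\in A}x_i$. The second term in (6) is then at least $\sigma F/(16\gamma^2)$, which is at least $GF$ by the assumption on $n$.

In both cases the bracket covers the expected gain. Hence $\mathbb E\,g(y)\le\mathbb E\sum_ib_i$. ∎
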